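# Tight Oracle Bounds and Hardness of Minimum s-t Cuts under Uncorrelated Budgeted-Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Under discrete budgeted-ellipsoidal uncertainty a scenario may use at most $\Gamma$ axes of an ellipsoid. For axis-parallel ellipsoids in dimension $n$ and fixed $\Gamma$, Kurtz solved the robust min-max problem with about $n^\Gamma/\Gamma!$ calls to an oracle for the deterministic problem. We determine the optimal number of calls up to an absolute constant. For each fixed $\Gamma\ge2$ and large $n$, at most $8n^{\Gamma-1}/\Gamma!$ calls suffice to find an exact optimum, and $(1-o(1))n^{\Gamma-1}/\Gamma!$ calls are necessary. For $\Gamma=n$, which is classical uncorrelated ellipsoidal uncertainty, $2^{\Omega(n)}$ calls are necessary. These bounds are unconditional. We also prove that the minimum $s$-$t$ cut problem is *NP*-hard under uncorrelated ellipsoidal uncertainty, and that its discrete budgeted version is W[1]-hard with parameter $\Gamma$.

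**Keywords** Robust Optimization · Budgeted Uncertainty · Ellipsoidal Uncertainty · Oracle Complexity · Minimum Cut

## 1 Introduction

A linear combinatorial optimization problem is given by a non-empty set $X\subseteq\{0,1\}^n$ and a cost vector $w$, and asks for

$$\min_{x\in X} w^\top x. \tag{1}$$

If the costs are only known to lie in a set $U$, the robust approach replaces (1) by

$$\min_{x\in X}\max_{w\in U}w^\top x. \tag{2}$$

Reductions from (2) to (1) are especially useful, since they work for every $X$ with an available solver. The best-known example is the reduction of Bertsimas and Sim [1], which solves the problem under budgeted uncertainty by $n+1$ deterministic problems. For general uncertainty sets, Buchheim [3] showed that exponentially many deterministic problems can be necessary, and he also ruled out oracle-based approximation algorithms.

Uncorrelated, i.e. axis-parallel, ellipsoids behave differently. For non-negative costs there is an oracle-based fully polynomial approximation scheme [17]. An exact solution can be found in polynomial time for matroids [10,17] and in quasi-polynomial time for shortest paths [18]. To our knowledge, no classical tractable problem has been shown to become *NP*-hard under these sets, and no exponential oracle bound has been published for them. See [4,15] for discussions of this case.

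Kurtz [15] combined budgets and ellipsoids by allowing each scenario to use at most $\Gamma$ axes. His main positive result [15, Theorem 1] states that the uncorrelated problem is polynomial for fixed $\Gamma$, provided that (1) is polynomial for all cost vectors in $\mathbb R^n$. His algorithm solves one deterministic problem for each set of at most $\Gamma$ indices. We improve this theorem and show that the improvement is best possible:

- For fixed $\Gamma\geq 2$ and large $n$, at most $8n^{\Gamma-1}/\Gamma!$ deterministic problems suffice (Theorem 2). Their costs are never below the nominal costs. Hence the algorithm also applies to problems such as minimum cut, whose solvers need non-negative costs.
- For fixed $\Gamma\ge2$, every exact algorithm that accesses $X$ only through (1) needs $(1-o(1))n^{\Gamma-1}/\Gamma!$ calls. On the whole range $2\le\Gamma\le n$ the optimal number of calls is $2^{\Theta(\Gamma\log(2n/\Gamma))}$ (Theorem 3).
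- The minimum $s$-$t$ cut problem is *NP*-hard for $\Gamma=n$. Under the Exponential Time Hypothesis (ETH), the exponent of its running time cannot be made $o(\Gamma)$, even with full access to the graph (Theorem 1).

The closest earlier lower bounds come from contract design. Dütting, Feldman, Gal-Tzur and Rubinstein [8] hide one improved solution among many tied solutions and show that a demand query exposes only a few of them. We follow this plan. However, they can choose a non-linear set function, while our nominal costs are linear and the algorithm may change the cost of every variable. Lemma 2 overcomes this difficulty, and Lemma 3 gives the sharp count. For cuts, Carstensen [5] showed that parametric problems can have superpolynomially many breakpoints. Klimm, Lippke and Warode [14] recently proved *NP*-hardness for a different objective, arising from continuous contracts over cut-based polymatroids. Other borrowed tools are credited where they are used.

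Section 2 contains the three theorems, which concern the discrete variant of the uncertainty set. Section 3 transfers the negative results to the convex variant. Section 4 gives faster methods for matroids and shortest paths.

## 2 Discrete Budgeted-Ellipsoidal Uncertainty

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $b(S)=\sum_{i\in S}b_i$. Logarithms are binary. Given a center $c\in\mathbb Q^n$, axis-lengths $l\in\mathbb Q^n_{>0}$ and a budget $\Gamma\in[n]$, let

$$E^d_\Gamma=\Big\{c+\mu \;\Big|\; \sum_{i=1}^n(\mu_i/l_i)^2\le1,\ \mu\text{ has at most }\Gamma\text{ non-zero entries}\Big\}.$$

Put $d_i=l_i^2$, and let $g_\Gamma(x)$ be the square root of the sum of the $\Gamma$ largest numbers $d_ix_i$. By the Cauchy–Schwarz inequality (see [15, Lemma 1]), Problem (2) with $U=E^d_\Gamma$ is

$$\min_{x\in X} f(x),\qquad f(x):=c^\top x+g_\Gamma(x). \tag{3}$$

For $\Gamma=n$ the set $E_\Gamma^d$ is the whole ellipsoid.

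Both of our hardness proofs use the fact that $g_\Gamma$ can imitate a concave parabola.

**Lemma 1** *Let $1\le k\le m\le n$ and $R\ge1$ be integers, and let $b\in\mathbb Z^m_{\ge0}$ satisfy $b(S)\le R$ for all $k$-subsets $S\subseteq[m]$. In polynomial time one can compute $l\in\mathbb Q_{>0}^n$ and positive integers $\alpha,\beta$, each number having $O(\log(2nR))$ bits, with the following property. If $\Gamma\ge k$ and the support of $x\in\{0,1\}^n$ meets $[m]$ in a $k$-set $S$, then*

$$0\le g_\Gamma(x)-\big(\alpha+\beta\, b(S)-b(S)^2\big)\le\tfrac14 .$$

*Proof* Set $H=2R^2$, $\alpha=8H^4$ and $\beta=4H^2$. Let $\lambda_i=8H^3\sqrt{H^2/k+b_i}$ for $i\le m$ and $\lambda_i=0$ for $i>m$. With $\tau=b(S)$, Taylor's theorem gives

$$\Lambda:=\Big(\sum_i\lambda_i^2x_i\Big)^{1/2}=8H^3\sqrt{H^2+\tau}=\alpha+\beta\tau-\tau^2+\rho,\qquad 0\le\rho\le\frac{\tau^3}{2H^2}\le\frac18 .$$

Let $l_i$ be the smallest positive multiple of $1/(8n)$ that is at least $\lambda_i$. Since $\Gamma\ge k$, we have $g_\Gamma(x)\ge\Lambda$. The triangle inequality gives $g_\Gamma(x)\le(\sum_i l_i^2x_i)^{1/2}\le\Lambda+\frac18$. ∎

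In the minimum $s$-$t$ cut problem, $n$ is the number of edges of an undirected graph. The set $X$ consists of the incidence vectors of the cuts $\delta(Z)$ with $s\in Z$ and $t\notin Z$.

**Theorem 1** *Consider Problem (3) for the minimum $s$-$t$ cut problem with positive nominal costs and binary-encoded data.*

*(a) It is NP-hard for $\Gamma=n$, i.e. under uncorrelated ellipsoidal uncertainty.*

*(b) It is W[1]-hard with parameter $\Gamma$. Unless ETH fails, it cannot be solved in time $\varphi(\Gamma)\,|I|^{o(\Gamma)}$ for any computable function $\varphi$, where $|I|$ is the input length.*

*Proof* We reduce from the problem of deciding whether a simple graph $G$ on the nodes $\{0,\dots,N-1\}$ has a clique of size $k$, where $2\le k\le N$. This problem is *NP*-hard and W[1]-hard [7], and under ETH it has no $\varphi(k)N^{o(k)}$ algorithm [6]. It suffices to give a polynomial reduction that is valid for all $2k\le\Gamma\le n$.

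The idea is to describe the clique twice, as in the doubling of variables in roof duality [2]. Interactions between the two copies can be represented by a cut, and the objective will force the copies to agree.

*Step 1: An auxiliary function.* Let $\pi(y,z)=0$ if $\{y,z\}$ is an edge of $G$, and $\pi(y,z)=1$ otherwise, including the case $y=z$. Put $a_i=(4N)^i$ and $h_{ij}(y,z)=4a_ia_jyz+\pi(y,z)$. For $u,v\in\{0,\dots,N-1\}^k$ define

$$\tau(u,v)=\sum_{i}a_i(u_i+v_i),\qquad F(u,v)=\sum_{i\ne j}h_{ij}(u_i,v_j)+2\sum_ia_i^2(u_i^2+v_i^2),$$

where sums over $i\neq j$ run over ordered pairs. With $r_i=a_i(u_i-v_i)$, expanding the squares gives

$$F(u,v)-\tau(u,v)^2=2\sum_ir_i^2-\Big(\sum_ir_i\Big)^2+\sum_{i\ne j}\pi(u_i,v_j). \tag{4}$$

Suppose $u\ne v$, and let $j$ be the largest index with $r_j\ne0$. Then

$$\sum_{i<j}|r_i|\le \frac{N-1}{4N-1}\,a_j\le\frac{|r_j|}4,$$

so (4) is at least $(2-\frac{25}{16})r_j^2>0$. Hence (4) is always a non-negative integer. It vanishes exactly if $u=v$ and $u_1,\dots,u_k$ form a $k$-clique.

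*Step 2: The network.* We use the representation of multi-label functions by cuts from [12,20]. Take $2k$ internally disjoint $s$-$t$ paths with $N$ edges each. For $i\in[k]$, the path $P_i$ has nodes $s=p_{i,0},\dots,p_{i,N}=t$, and the path $P_i'$ has nodes $t=p'_{i,0},\dots,p'_{i,N}=s$. On each path, edge number $y\in\{0,\dots,N-1\}$ joins the nodes $y$ and $y+1$. For $i\ne j$ and $y,z\in[N-1]$, add a *cross edge* $\{p_{i,y},p'_{j,z}\}$ of cost

$$\tfrac12\big(h_{ij}(y,z)-h_{ij}(y-1,z)-h_{ij}(y,z-1)+h_{ij}(y-1,z-1)\big)\ \ge\ 2a_ia_j-1>0 .$$

Give edge number $y$ of $P_i$ and of $P_i'$ the weight $b_e=a_iy$. Apply Lemma 1 to the $m=2kN$ path edges, with $2k$ in place of $k$ and $R=2kNa_k$. This yields $l$, $\alpha$ and $\beta$.

Every cut contains an edge of each of the $2k$ paths. Call a cut *regular* if it contains exactly one edge of each. Regular cuts correspond bijectively to pairs $(u,v)$, where $u_i$ and $v_i$ are the numbers of the cut edges on $P_i$ and $P'_i$. In such a cut, $p_{i,y}$ is on the side of $s$ exactly if $y\le u_i$, and $p'_{j,z}$ is on the side of $t$ exactly if $z\le v_j$. The indicator that their cross edge is cut is therefore

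$$1-\mathbf 1_{y\le u_i}-\mathbf 1_{z\le v_j}+2\cdot\mathbf 1_{y\le u_i}\mathbf 1_{z\le v_j}.$$

Multiply by the edge cost and sum over $y$ and $z$. The last term telescopes to

$$h_{ij}(u_i,v_j)-h_{ij}(u_i,0)-h_{ij}(0,v_j)+h_{ij}(0,0),$$

and each of the other terms depends on at most one of $u_i,v_j$. Collecting terms, we can compute functions $\psi_i,\psi_i'$ in polynomial time such that the total cost $C(u,v)$ of the cut cross edges satisfies

$$C(u,v)+\sum_i\big(\psi_i(u_i)+\psi'_i(v_i)\big)=F(u,v)-\beta\tau(u,v).$$

Let $W$ be the largest absolute value taken by these functions, and set $L=(2k+1)W+\alpha+1$. Edge number $y$ receives the cost $L+\psi_i(y)$ on $P_i$ and $L+\psi'_i(y)$ on $P_i'$. All costs are positive, and all numbers have $O(k\log N)$ bits.

*Step 3: Correctness.* A cut $x$ that is not regular contains at least $2k+1$ path edges, so

$$f(x)\ge(2k+1)(L-W)=2kL+\alpha+1.$$

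For a regular cut, Lemma 1 gives

$$0\le f(x)-\big(2kL+\alpha+F(u,v)-\tau(u,v)^2\big)\le\tfrac14 .$$

By Step 1 the optimal value is at most $2kL+\alpha+\frac14$ if $G$ has a $k$-clique, and at least $2kL+\alpha+1$ otherwise. ∎

The theorem extends to directed cuts by replacing each edge with two opposite arcs. The reduction uses exponentially large numbers, which is consistent with the approximation scheme in [17].

### 2.1 An Improved Oracle Algorithm

An *oracle algorithm* knows $c$, $l$ and $\Gamma$, but accesses $X$ only through calls. A call submits a vector $w\in\mathbb Q^n$ and receives an arbitrary minimizer of (1).

For every $\theta\ge0$ we have the inequality of Bertsimas and Sim [1],

$$g_\Gamma(x)^2\le\Gamma\theta+\sum_{i=1}^n(d_i-\theta)^+x_i . \tag{5}$$

It follows from $d_ix_i\le\theta+(d_i-\theta)^+x_i$. Equality holds if $\theta$ is the $\Gamma$-th largest of the numbers $d_ix_i$.

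We also use the following result of Pikhurko [19, Theorem 1.1]. For all integers $m>r\ge1$ there is a family of at most $\frac{6.239}{r+1}\binom mr$ subsets of size $r$ of an $m$-set such that every subset of size $r+1$ contains one of them.

**Theorem 2** *Let $\Gamma\ge2$.*

*(a) Problem (3) can be solved with at most $\sum_{j=0}^{\Gamma-1}\binom nj$ calls.*

*(b) For fixed $\Gamma$ and all sufficiently large $n$, it can be solved with at most $8n^{\Gamma-1}/\Gamma!$ calls.*

*In both cases all submitted vectors lie in the box $[c,c+l]$, and the additional work per call is polynomial.*

*Proof* We construct affine upper bounds for $g_\Gamma$, of the kind known for submodular functions [16], such that one of them is tight at each binary point.

Assume $d_1\ge\dots\ge d_n$. For $T\subseteq[n]$ let $\theta_T=d_{\max T}$ if $|T|=\Gamma-1$, and let $\theta_T=0$ if $|T|\le\Gamma-2$. Put $A_T=d(T)+\theta_T$ and define $w_T\in\mathbb R^n$ by

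$$(w_T)_i=\begin{cases}0& i\in T,\\ \sqrt{A_T+(d_i-\theta_T)^+}-\sqrt{A_T}& i\notin T.\end{cases}$$

Then $0\le w_T\le l$. Inequality (5) implies $g_\Gamma(x)^2\le A_T+\sum_{i\notin T}(d_i-\theta_T)^+x_i$. The function $y\mapsto\sqrt{A_T+y}-\sqrt{A_T}$ is concave and vanishes at zero, so it is subadditive. Therefore

$$g_\Gamma(x)\le\sqrt{A_T}+w_T^\top x\qquad\text{for all }x\in\{0,1\}^n. \tag{6}$$

Call a family $\mathcal T$ of sets of size at most $\Gamma-1$ *admissible* if

- it contains all sets of size at most $\Gamma-2$, and
- for every $\Gamma$-set $S$, it contains $S\setminus\{j\}$ for some $j\in S$ with $j\ne\max S$.

For every $x$, some member of an admissible family makes (6) tight. If the support of $x$ has fewer than $\Gamma$ elements, delete one of them to obtain $T$ (take $T=\emptyset$ for $x=0$). Otherwise let $S$ consist of the first $\Gamma$ indices of the support, and take $T=S\setminus\{j\}\in\mathcal T$ with $j\neq\max S$. Then $\theta_T=d_{\max S}$, so $w_T$ vanishes on the support except possibly at $j$. The right-hand side of (6) equals $\sqrt{d(S)}=g_\Gamma(x)$.

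The algorithm minimizes $(c+w_T)^\top x$ for each $T\in\mathcal T$ and returns the best solution with respect to $f$. Since $w_T$ may be irrational, we must round it. After a common scaling, assume that $c$ and $l$ are integral, and let $D=d([n])$. A non-zero difference of two values of $f$ is an algebraic integer $a+\sqrt{D_1}-\sqrt{D_2}$ with integers $a$ and $0\le D_1,D_2\le D$. If its absolute value is below one, its at most three other conjugates have absolute value at most $1+3\sqrt D\le4D$. Its norm is a non-zero integer. Thus distinct values of $f$ differ by at least $\varepsilon=(4D)^{-3}$, and they can be compared in polynomial time.

Round each entry of $w_T$ down by at most $\varepsilon/(2n)$ to a non-negative rational of polynomial length, and call the result $\tilde w_T$. Let $x_T$ be the answer to the call $c+\tilde w_T$. If $x^*$ is optimal and (6) is tight for $x^*$ and $T$, then

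$$f(x_T)\le\sqrt{A_T}+(c+\tilde w_T)^\top x_T+\tfrac\varepsilon2\le\sqrt{A_T}+(c+\tilde w_T)^\top x^*+\tfrac\varepsilon2\le f(x^*)+\tfrac\varepsilon2 .$$

Hence $x_T$ is optimal. Taking all sets of size at most $\Gamma-1$ proves (a). It also proves (b) for $\Gamma\le7$, because this family has at most $\Gamma n^{\Gamma-1}/\Gamma!+O(n^{\Gamma-2})$ members.

For $\Gamma\ge8$ put $r=\Gamma-2$ and $m=(r+1)^3$. Let $\mathcal G_0$ be Pikhurko's family on the residues modulo $m$, which depends only on $\Gamma$. Let $\mathcal G$ consist of the $r$-subsets of $[n]$ whose residues either are not distinct or form a member of $\mathcal G_0$. Every $(r+1)$-subset of $[n]$ contains a member of $\mathcal G$. Hence the sets $G\cup\{i\}$ with $G\in\mathcal G$ and $\max G<i\le n$, together with all sets of size at most $\Gamma-2$, form an admissible family.

The number of ordered residue tuples that occur in $\mathcal G$ is at most

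$$r!\,|\mathcal G_0|+\binom r2m^{r-1}\le\frac{6.739}{r+1}\,m^r.$$

Each residue occurs at most $(h+m)/m$ times in $[h]$, so at most $\frac{6.739}{r+1}(h+m)^r/r!$ members of $\mathcal G$ lie in $[h]$. Summing over $h=i-1<n$ bounds the number of sets $G\cup\{i\}$ by

$$\frac{6.739}{r+1}\cdot\frac{(n+m)^{r+1}}{(r+1)!}=\frac{6.739\,\Gamma}{\Gamma-1}\cdot\frac{(n+m)^{\Gamma-1}}{\Gamma!}\le7.71\,\frac{(n+m)^{\Gamma-1}}{\Gamma!}.$$

There are only $O(n^{\Gamma-2})$ smaller sets, which proves (b). ∎

### 2.2 A Matching Lower Bound

We will cancel the parabola of Lemma 1 by the nominal costs of additional variables. A call can assign arbitrary costs to these variables, so they must be chosen in a way that gives the algorithm no advantage. The next lemma provides such an encoding. Its proof uses the pairwise independence of random modular subset sums, as in [11].

**Lemma 2** *Let $M$ be an integer, let $\mathcal F$ be a set with $2\le|\mathcal F|\le M$, and let $v:\mathcal F\to\{0,\dots,M\}$. There are a dimension $m=O(\log M)$, a vector $\gamma\in\mathbb Z^m_{\ge0}$ with entries $M^{O(1)}$, an integer $\kappa$ and vectors $z_S\in\{0,1\}^m$ for $S\in\mathcal F$ such that:*

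*(i) $\gamma^\top z_S=\kappa+v(S)$ for all $S\in\mathcal F$.*

*(ii) For all $S\ne S'$ and every integer $\sigma$ with $|\sigma|\le M$, there are $z,z'\in\{0,1\}^m$ with $z+z'=z_S+z_{S'}$ and $\gamma^\top z=\gamma^\top z_S+\sigma$.*

*Proof* Let $p=32\lceil\log M\rceil$. By Hoeffding's inequality, two random vectors in $\{0,1\}^p$ differ in fewer than $p/4$ positions with probability at most $e^{-p/8}\le M^{-4}$. We can therefore fix vectors $y_S\in\{0,1\}^p$, $S\in\mathcal F$, at pairwise Hamming distance at least $p/4$.

Choose $\rho\in\{0,\dots,M-1\}^p$ uniformly at random. Fix $S\ne S'$. For every non-empty set $J$ of positions in which $y_S$ and $y_{S'}$ differ, consider

$$\Delta_J=\sum_{j\in J}(y_{S'}-y_S)_j\,\rho_j .$$

Modulo $M$ these sums are uniform. They are also pairwise independent, since one of any two distinct sets $J$ contains a position that the other does not. By Chebyshev's inequality, a given residue is missed by all $\Delta_J$ with probability at most $M/(2^{p/4}-1)\le M/(M^8-1)$. There are at most $M^3$ choices of $S$, $S'$ and the residue. So we can fix $\rho$ such that no residue is missed for any pair.

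Let $z_S$ consist of three parts:

1. the vector $y_S$, with weights $\rho$;
2. four copies of $y_S$ and four copies of $\mathbf 1-y_S$, all with weight $M$;
3. the binary expansion of $pM+v(S)-\rho^\top y_S\in[0,(p+1)M]$, with weights $1,2,4,\dots$

These weights form $\gamma$, and (i) holds with $\kappa=5pM$.

For (ii), choose $J$ with $\Delta_J=\sigma+hM$ for some integer $h$. Since $|hM|\le p(M-1)+M$, we have $|h|\le p$. Exchange the entries of $z_S$ and $z_{S'}$ in the positions $J$ of the first part. The second part has at least $p$ positions in which $(z_S,z_{S'})$ equals $(1,0)$, and at least $p$ in which it equals $(0,1)$. Exchanging $|h|$ positions of the appropriate kind cancels the term $hM$. Exchanges preserve the sum of the two vectors. ∎

Now fix integers $2\le k\le r$ and $N\ge2$. Consider the ground set $B=[r]\times\{0,\dots,N-1\}$, and say that the element $(i,u)$ has *position* $u$ in *block* $i$. Its weight is

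$$b_{(i,u)}=2^i(2N)^{r+1}+(2N)^iu .$$

Let $\mathcal F$ be the family of $k$-subsets of $B$ with at most one element in each block. Then $|\mathcal F|=\binom rkN^k$.

The *type* of a set is the set $I$ of blocks that it meets. We order types by the value $\sum_{i\in I}2^i$. Since $\sum_{i<j}(2N)^i(N-1)<(2N)^j$, any two sets with at most one element per block compare as follows:

> (∗) If their types differ, the set with the smaller type has the smaller weight. If their types agree, the set with the smaller position in the highest differing block has the smaller weight.

Call $\mathcal R\subseteq\mathcal F$ *stable* if for all $S,S'\in\mathcal R$ and all elements $e=(i,u)\in S$ and $e'=(i,u')\in S'$ of a common block,

$$(u-u')\big(b(S\setminus\{e\})-b(S'\setminus\{e'\})\big)\le0. \tag{7}$$

**Lemma 3** *A stable family has at most $K:=\binom rk+r(N-1)$ members.*

*Proof* Let $\mathcal A$ be a non-empty stable family whose members all have type $I$. For $i\in I$, let $\operatorname{rg}_i(\mathcal A)$ be the largest minus the smallest position used in block $i$. We show by induction on $|\mathcal A|$ that

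$$|\mathcal A|\le1+\sum_{i\in I}\operatorname{rg}_i(\mathcal A). \tag{8}$$

This is clear for $|\mathcal A|=1$. Otherwise let $j$ be the highest block in which the members do not all agree. Split $\mathcal A$ into classes $\mathcal A_1,\dots,\mathcal A_h$ by increasing position in block $j$. Then $2\le h\le1+\operatorname{rg}_j(\mathcal A)$.

Let $i\in I$ with $i<j$, and let $S$ lie in an earlier class than $S'$. By (∗) the second factor in (7) is negative, so $u\ge u'$. It follows that $\sum_{p}\operatorname{rg}_i(\mathcal A_p)\le\operatorname{rg}_i(\mathcal A)$. For $i\ge j$ every class has range zero. Adding the induction hypotheses for the classes gives (8).

Now split a stable family $\mathcal R$ into its non-empty subfamilies $\mathcal R_I$ of type $I$. Suppose that $S$ has a smaller type than $S'$ and that both meet block $i$. Deleting $i$ preserves the order of the types, so (∗) and (7) again give $u\ge u'$. Therefore $\sum_{I\ni i}\operatorname{rg}_i(\mathcal R_I)\le N-1$ for each block $i$. Summing (8) over the at most $\binom rk$ types proves the lemma. ∎

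**Proposition 1** *There is an absolute constant $C>0$ with the following property. Let $2\le k\le r$, $N\ge2$, $n\ge r(N+C\log N)$ and $k\le\Gamma\le n$. Then there are $c\ge0$ and $l>0$, of encoding length polynomial in $n$, such that every randomized oracle algorithm which makes at most $q$ calls and solves (3) with probability at least $\xi$ for each $X$ satisfies*

$$q\ \ge\ \frac{\xi\binom rkN^k-1}{\binom rk+r(N-1)} .$$

*Proof* Put $R=r(4N)^{r+1}$ and $M=R^2+1$. Every $k$-subset of $B$ has weight at most $R$, and $2\le|\mathcal F|\le M$. Apply Lemma 2 with $v(S)=b(S)^2$. The resulting dimension is at most $Cr\log N$ for an absolute constant $C$. Pad $\gamma$ and all $z_S$ with zeros to dimension $n-rN$.

Index the first $rN$ variables by $B$, and take $l,\alpha,\beta$ from Lemma 1. Set $c_e=\beta(R-b_e)$ for $e\in B$, and give the remaining variables the costs $\gamma$. Writing $\chi_S$ for the incidence vector of $S$, we obtain for all $S\in\mathcal F$ and all binary $z$

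$$0\le f(\chi_S,z)-\big(\alpha+\beta kR+\gamma^\top z-b(S)^2\big)\le\tfrac14 . \tag{9}$$

Define

$$X_0=\{(\chi_S,z)\in\{0,1\}^n\mid S\in\mathcal F,\ \gamma^\top z\ge\kappa+b(S)^2+1\},$$

and let $x_S=(\chi_S,z_S)$ and $X_S=X_0\cup\{x_S\}$. The set $X_0$ is non-empty by Lemma 2(ii) with $\sigma=1$. By (9), $x_S$ is the unique optimal solution over $X_S$.

Say that a vector $w$ *reveals* $S$ if $w^\top x_S<\min_{x\in X_0}w^\top x$. We claim that the sets revealed by any one vector $w$ form a stable family. The proof is a midpoint argument similar to the one for hiding sets [13].

Suppose that two revealed sets $S,S'$ violate (7) for $e,e'$. Then $S\neq S'$. Exchanging $e$ and $e'$ gives sets $P,P'\in\mathcal F$ with $\chi_P+\chi_{P'}=\chi_S+\chi_{S'}$ and

$$b(S)^2+b(S')^2-b(P)^2-b(P')^2=2(b_e-b_{e'})\big(b(S\setminus\{e\})-b(S'\setminus\{e'\})\big)\ge2 .$$

Apply Lemma 2(ii) with $\sigma=b(P)^2+1-b(S)^2$, which satisfies $|\sigma|\le M$. We obtain $z,z'$ with

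$$\gamma^\top z=\kappa+b(P)^2+1,\qquad \gamma^\top z'=\kappa+b(S')^2-\sigma\ge\kappa+b(P')^2+1 .$$

Thus $(\chi_P,z)$ and $(\chi_{P'},z')$ belong to $X_0$, and their sum is $x_S+x_{S'}$. This contradicts the assumption that both $S$ and $S'$ are revealed. By Lemma 3, each call reveals at most $K$ sets.

Fix an oracle for $X_0$. Let the oracle for $X_S$ return $x_S$ if the call reveals $S$, and give the same answer as for $X_0$ otherwise. Fix the random choices of the algorithm and run it on $X_0$. Its calls reveal at most $qK$ sets. For every other $S$ the run on $X_S$ is identical, and the common output is correct for at most one such $S$. So the algorithm succeeds on at most $qK+1$ of the sets $X_S$. Taking expectations gives $\xi|\mathcal F|\le qK+1$. ∎

Let $Q(n,\Gamma)$ be the smallest worst-case number of calls of a deterministic oracle algorithm that solves (3) exactly.

**Theorem 3** *(a) For every fixed $\Gamma\ge2$ and $n\to\infty$,*

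$$(1-o(1))\,\frac{n^{\Gamma-1}}{\Gamma!}\ \le\ Q(n,\Gamma)\ \le\ 8\,\frac{n^{\Gamma-1}}{\Gamma!}.$$

*(b) For all sufficiently large $n$ and all $2\le\Gamma\le n$ we have $Q(n,\Gamma)=2^{\Theta(\Gamma\log(2n/\Gamma))}$, with absolute constants. In particular, uncorrelated ellipsoidal uncertainty requires $2^{\Omega(n)}$ calls.*

*The lower bounds hold for non-negative data of polynomial encoding length. Up to a factor $2/3$, they also hold for randomized algorithms with success probability at least $2/3$.*

*Proof* The upper bounds follow from Theorem 2 and $\sum_{j\le\Gamma}\binom nj\le(en/\Gamma)^\Gamma$.

For the lower bound in (a), fix $r\ge\Gamma$ and apply Proposition 1 with $k=\Gamma$ and $N=\lfloor n/r-C\log n\rfloor$. This gives

$$q\ge(\xi-o(1))\binom r\Gamma r^{-\Gamma}\,n^{\Gamma-1}.$$

The claim follows because $r$ is arbitrary and $\binom r\Gamma r^{-\Gamma}\to1/\Gamma!$ for $r\to\infty$.

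For (b), let $m=\lfloor n/(C+1)\rfloor$, $k=r=\min\{\Gamma,\lfloor m/16\rfloor\}$ and $N=\lfloor m/k\rfloor$. For large $n$ we have $k\ge2$, $N\ge16$ and $r(N+C\log N)\le n$. For $\xi\ge2/3$, Proposition 1 gives

$$q\ge\frac{N^k/2}{kN}\ge N^{k/4},$$

since $2k\le2^k\le N^{k/4}$ and $k-1\ge k/2$. Finally, $k=\Omega(\Gamma)$ and $\log N=\Omega(\log(2n/\Gamma))$. ∎

## 3 Convex Budgeted-Ellipsoidal Uncertainty

The convex variant from [15] bounds the total deviation. In the uncorrelated case it is

$$E^c_\Gamma=\Big\{c+\mu\;\Big|\;\sum_{i=1}^n(\mu_i/l_i)^2\le1,\ \sum_{i=1}^n|\mu_i|\le\Gamma\Big\}.$$

Kurtz [15, Theorem 2] reduces the corresponding robust problem to one deterministic problem and one uncorrelated ellipsoidal problem. Our results show that the second problem cannot be replaced by polynomially many deterministic ones.

**Corollary 1** *For every fixed $\Gamma\ge1$, Problem (2) with the uncorrelated set $E^c_\Gamma$ is NP-hard for the minimum $s$-$t$ cut problem. For general $X$, an exact oracle algorithm needs $2^{\Omega(n)}$ calls.*

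*Proof* We scale the ellipsoid as in [15, Proposition 4]. Given an instance of (3) with budget $n$, divide $c$ and $l$ by $\sum_il_i$. This preserves the optimal solutions. Afterwards every point of the ellipsoid satisfies $\sum_i|\mu_i|\le1\le\Gamma$, so $E^c_\Gamma$ is the whole ellipsoid. Now apply Theorems 1(a) and 3(b). ∎

## 4 Exact Methods for Matroids and Shortest Paths

For some feasible sets, Problem (3) can be solved much faster than in the general case. The following proposition combines (5) with the known parametric methods for ellipsoids [17,18] and with Gusfield's doubling argument [9].

**Proposition 2** *Let $\Gamma\ge2$ be part of the input.*

*(a) If $X$ is the set of bases of a matroid with a polynomial independence test, Problem (3) can be solved in polynomial time.*

*(b) If $X$ is the set of $s$-$t$ paths of a directed graph and $c\ge0$, it can be solved in time $n^{O(\log\Gamma)}|I|^{O(1)}$.*

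*Proof* For $\theta\in\{0,d_1,\dots,d_n\}$ let $d^\theta_i=(d_i-\theta)^+$. Call $(c^\top x,(d^\theta)^\top x)$ the *image* of $x$, and put $\Phi(y_1,y_2)=y_1+\sqrt{\Gamma\theta+y_2}$. By (5), the value of $\Phi$ at the image of $x$ is at least $f(x)$.

Fix an optimal solution $x^*$. For one of the above values of $\theta$, equality holds at $x^*$, and $x^*$ has fewer than $\Gamma$ *heavy* elements, i.e. elements with $d_i>\theta$. We try all values of $\theta$. The function $\Phi$ is concave and non-decreasing. Hence its minimum over a finite set $Y$ of images is attained at a vertex of $\operatorname{conv}(Y)+\mathbb R^2_{\ge0}$. It suffices to list solutions for these vertices, for some $Y$ containing the image of $x^*$, and to return the best one.

(a) Let $Y$ be the set of all images. Each vertex is the unique minimizer of $y_1+\lambda y_2$ for all $\lambda$ in some open interval of positive numbers. The order of the entries of $c+\lambda d^\theta$ changes at most $\binom n2$ times as $\lambda$ grows. Thus $O(n^2)$ runs of the greedy algorithm find all vertices.

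(b) Let $V$ be the node set, where we may assume $|V|\le2n$. Let $\Pi_j(u,v)$ be the sum of $\mathbb R^2_{\ge0}$ and the convex hull of the images of the $u$-$v$ paths with at most $2^j$ heavy edges. All costs are non-negative, so allowing walks gives the same polyhedron.

The polyhedron $\Pi_0(u,v)$ has at most $n+1$ vertices. They are found by choosing at most one heavy edge and completing it with shortest paths in the graph without heavy edges. Furthermore,

$$\Pi_{j+1}(u,v)=\operatorname{conv}\bigcup_{p\in V}\big(\Pi_j(u,p)+\Pi_j(p,v)\big).$$

A planar Minkowski sum has at most as many vertices as its two summands together. Hence $\Pi_j(u,v)$ has at most $(n+1)(2|V|)^j$ vertices. We compute them by planar convex hull computations and store a path for each, removing cycles after every concatenation. Taking $j=\lceil\log\Gamma\rceil$ proves the claim. ∎

## 5 Conclusion

For uncorrelated discrete budgeted-ellipsoidal uncertainty and fixed $\Gamma\ge2$, the optimal exponent of an exact oracle algorithm is $\Gamma-1$. Our upper and lower bounds differ by a factor of $8+o(1)$. The algorithm fixes all its calls in advance, so adaptivity and randomization can save at most a constant factor. The feasible sets in the oracle bound are artificial, but under ETH the minimum $s$-$t$ cut problem already rules out an exponent $o(\Gamma)$. This problem is *NP*-hard even without a budget. The exact leading constant in Theorem 3(a) remains open.

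## References

1. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**, 49–71 (2003)
2. Boros, E., Hammer, P.L.: Pseudo-Boolean optimization. Discrete Applied Mathematics **123**, 155–225 (2002)
3. Buchheim, C.: A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization. Discrete Applied Mathematics **285**, 591–593 (2020)
4. Buchheim, C., Kurtz, J.: Robust combinatorial optimization under convex and discrete cost uncertainty. EURO Journal on Computational Optimization **6**, 211–238 (2018)
5. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Mathematical Programming **26**, 64–75 (1983)
6. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences **72**, 1346–1367 (2006)
7. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoretical Computer Science **141**, 109–131 (1995)
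8. Dütting, P., Feldman, M., Gal-Tzur, Y., Rubinstein, A.: When contracts get complex: Information-theoretic barriers. arXiv:2403.09794
9. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
10. Ilyina, A.: Combinatorial optimization under ellipsoidal uncertainty. Ph.D. thesis, TU Dortmund University (2017)
11. Impagliazzo, R., Naor, M.: Efficient cryptographic schemes provably as secure as subset sum. Journal of Cryptology **9**, 199–216 (1996)
12. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Transactions on Pattern Analysis and Machine Intelligence **25**, 1333–1336 (2003)
13. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Mathematical Programming **154**, 407–425 (2015)
14. Klimm, M., Lippke, P., Warode, P.: The complexity of continuous contract design over polymatroids. arXiv:2611.04934 (2026)
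15. Kurtz, J.: Robust combinatorial optimization under budgeted-ellipsoidal uncertainty. EURO Journal on Computational Optimization **6**, 315–337 (2018)
16. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14**, 265–294 (1978)
17. Nikolova, E.: Approximation algorithms for reliable stochastic combinatorial optimization. In: APPROX/RANDOM 2010, pp. 338–351. Springer (2010)
18. Nikolova, E., Kelner, J.A., Brand, M., Mitzenmacher, M.: Stochastic shortest paths via quasi-convex maximization. In: ESA 2006, pp. 552–563. Springer (2006)
19. Pikhurko, O.: Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443
20. Schlesinger, D., Flach, B.: Transforming an arbitrary minsum problem into a binary one. Tech. rep., TU Dresden (2006)
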